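# Counting Integer Programs in the Recursive Boxed Line Method: a Short Proof of the Linear Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perini, Boland, Pecin and Savelsbergh showed that their recursive Boxed Line Method processes a box containing $n\ge1$ nondominated line segments with at most $3n+2$ lexicographic and $2n-1$ scalarized integer programs. We give a short, self-contained proof, based on one fact: no call of the inner loop starts on the segment of an earlier call. We assume, as they do, that arithmetic is exact, that no nondominated segment lies inside another, and that the subroutines generating and trimming a candidate segment retain the nondominated segment being sought. The proof also bounds the total number of single-objective solves by $7n+4$. All three bounds are attained.

**Keywords:** biobjective, mixed integer programming, criterion space search, complexity

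## 1 Introduction

Planning problems often combine two conflicting objectives with both discrete and continuous decisions. Solving such a *biobjective mixed integer linear program (BOMIP)* means computing its *nondominated frontier*, which consists of isolated points and line segments. Halffmann et al. (2022) survey the exact algorithms.

*Criterion space methods* build the frontier by repeatedly solving single-objective mixed integer programs (IPs), so their cost is naturally measured by the number of IPs. For pure integer problems, linear bounds are obtained by charging each IP to a nondominated point or to the space between two such points; see Dächert and Klamroth (2015). With continuous variables, many IPs can return points of the same segment, and this charging is no longer automatic.

The Triangle Splitting Algorithm (Boland et al. 2015b) and the method of Soylu and Yıldız (2016) were the first criterion space methods for BOMIPs. The first bound linear in the number of segments is due to Perini et al. (2017), for the recursive variant of their Boxed Line Method, which extends the Balanced Box Method (Boland et al. 2015a). Later algorithms include those of Pecin et al. (2021) and Amorosi and De Santis (2024).

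Perini et al. first analyze a nonrecursive variant, following how each iteration divides the segments and gaps of a box (their Theorem 1). They carry the resulting lexicographic bound over to the recursive variant. They then reduce to a frontier without vertical gaps and count scalarized IPs, using without proof that the recursion cannot rediscover a segment (their Proposition 2).

This paper makes two contributions, under Assumptions 1 and 2 below.

1. We derive both bounds from a single statement, Lemma 2, which says that rediscovery never happens. One count over the whole run then suffices. There is no induction over boxes, no auxiliary variant and no reduction to the gap-free case. Nor do we need to determine which segments a call returns.
2. We show that the bounds are attained, and that the worst-case total is exactly $7n+4$ IPs. Adding the separate bounds gives $8n+3$.

The algorithm, the two separate bounds, and the division of scalarized IPs into those that discover a segment and those that confirm one all belong to Perini et al. None of their results is used in our proof.

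Section 2 fixes notation. Section 3 describes the method and proves the bounds. Section 4 discusses ties, and shows that Assumption 2 cannot simply be dropped.

## 2 Definitions

Consider
$$\min_{x\in\mathbb X}\ z(x):=(z_1(x),z_2(x)),\tag{1}$$
where $z$ is linear and $\mathbb X\neq\emptyset$ is the set of mixed integer points of a polytope. A point $p\in\mathbb R^2$ *dominates* $u$ if $p\le u$ and $p\ne u$. A *nondominated point (NDP)* is a point of $z(\mathbb X)$ that no point of $z(\mathbb X)$ dominates. The NDPs form the frontier $\mathcal N$. A *lexicographic IP* minimizes the two objectives in turn and counts as two IPs. A *scalarized IP* minimizes a positive combination of them.

Fixing the integer variables gives a biobjective linear program, whose frontier is called a *slice*. A slice is a convex chain of *edges* of negative slope, or a single point, which we regard as an edge. A *nondominated line segment (NLS)* is a maximal line segment in the intersection of a slice with $\mathcal N$. It may be a single point, and either end may be open. Every NDP lies on an NLS.

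The *height* of a point is its second coordinate. For NDPs, write $p\prec q$ if $p_1<q_1$, or equivalently $p_2>q_2$. This orders $\mathcal N$ totally from left to right, and $[p,q]$, $(p,q)$ and $[p,q)$ denote intervals of $\mathcal N$ in this order. Since no two NDPs share a coordinate, **every NLS is an interval**. The *box* $B(a,b)$ is the rectangle with upper left corner $a$ and lower right corner $b$.

Fix NDPs $z^L\prec z^R$, and let $n$ be the number of NLSs that meet $(z^L,z^R)$. To obtain the whole frontier, take its two extreme points, which cost two further lexicographic IPs. A *vertical gap* is a connected component of the set of heights between $z^R_2$ and $z^L_2$ that no NDP attains. The attained heights form a union of $n$ intervals, so the number $g$ of vertical gaps satisfies
$$g\le n+1.\tag{2}$$

**Assumption 1.** No NLS has points both to the left and to the right of all of another NLS.

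This follows from the assumption of Perini et al. that no NLS is contained in another. NLSs may touch or overlap.

## 3 Recursive Method

We call an interval of $\mathcal N$ *settled* once the method has finished with it. Arithmetic is exact. Strict inequalities are imposed with a positive margin, small enough that it hides neither the existence of a feasible point nor the existence of a dominating one.

### 3.1 Outer Loop

A queue initially holds $B(z^L,z^R)$. Each iteration removes a box $B(a,b)$, chooses any split height $\mu\in(b_2,a_2)$, and solves
$$z^*=\operatorname{lexmin}\{(z_1(x),z_2(x)) : z_2(x)\le\mu,\ x\in\mathbb X\}.$$

- If $z^*_2=\mu$, the inner loop is called with *seed* $z^*$ and box $B(a,b)$.
- If $z^*_2<\mu$, then $\mu$ lies in a vertical gap, and we speak of a *gap iteration*. A second lexicographic IP minimizes $(z_2,z_1)$ subject to $z_1(x)<z_1^*$. It returns an NDP $\hat z\in[a,z^*)$, and $[\hat z,z^*]$ is settled. Since $z^*_2<\mu<\hat z_2$, this interval spans the whole gap.

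The parts of $[a,b]$ before, between and after the newly settled intervals are then queued as boxes, omitting those that are a single point.

### 3.2 Recursive Inner Loop

A call receives a box $B(a,b)$ and a seed $q\in(a,b)$. To *clip* a segment is to keep only its points that lie in the current box and are dominated by neither corner.

1. *Generate and trim.* Using linear programs, find an edge through $q$ of the slice from which $q$ was obtained, and clip it to get a segment $L$. Wherever $L$ meets the nonparallel segment of an unfinished call, cut $L$ there and keep one side, which must contain $q$. If $L$ is now a point, go to Step 3.
2. *Test.* Let $w>0$ be normal to the edge, and let $z^1,z^2$ be the left and right ends of $L$. Solve the scalarized IP
$$\min\{w^Tz(x): z_1(x)\le z^2_1,\ z_2(x)\le z^1_2,\ x\in\mathbb X\},$$
with a strict inequality for each open end. If the value is not below $w^Tq$, then $L$ is nondominated; go to Step 3. Otherwise the IP returns an NDP $p$ that dominates a point of $L$. If $q\prec p$, call the inner loop with seed $p$ and box $B(q,b)$, and then move $b$ to the leftmost point settled during that call. The case $p\prec q$ is symmetric. Clip $L$ again and repeat Step 2.
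3. *Report.* Output $L$ and settle the interval between its ends, replacing an open end by the corner that dominates it.

Step 1 is designed to overestimate an NLS through the seed. We make this specification explicit.

**Assumption 2.** The edge generated for a seed $q$ contains an NLS through $q$, denoted $S(q)$, and trimming removes no point of $S(q)$.

We use three properties of this description.

- **(P1)** The segment of a call never *crosses* that of an ancestor, that is, the two never meet in a single point interior to both. Trimming ensures this, and afterwards segments only shrink.
- **(P2)** A new seed is unsettled and differs from all earlier seeds. Indeed, an NDP dominating a point of the clipped segment lies in $(a,q)$ or $(q,b)$. These intervals, like the open intervals of queued boxes, are kept free of seeds and settled points.
- **(P3)** A right corner of a call, other than $z^R$, is either an ancestor's seed or the left end of an interval settled by another call or by a gap iteration. The symmetric statement holds for left corners.

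### 3.3 Complexity of Recursive Method

We begin with two examples that give the lower bounds. Any finite list of segments, with ends $u^i,v^i$, is the list of slices of a BOMIP when each is a point or has negative slope. Take $z=\sum_i\big(y_iu^i+\lambda_i(v^i-u^i)\big)$, with $y$ binary, $\sum_i y_i=1$ and $0\le\lambda_i\le y_i$. Both examples satisfy Assumptions 1 and 2.

**Example 1.** *For every $n\ge1$, some run solves $3n+2$ lexicographic IPs and $7n+4$ IPs in total.*

*Proof.* Take as slices $z^L=(0,0)$, $z^R=(2n+1,-2n-1)$, and the segments from $(2i-1,1-2i)$ to $(2i,-2i)$ for $i=1,\dots,n$. Whenever a box contains one of these segments, split through its midpoint. Each segment costs one lexicographic and one scalarized IP. Each of the $n+1$ gaps costs two lexicographic IPs. ■

**Example 2.** *For every $n\ge1$, some run solves $2n-1$ scalarized IPs.*

*Proof.* Take as slices the point $z^R=(2n,-2n)$, the segment $E_0$ from $z^L=(0,0)$ to $(2n,-1)$, and the segments $E_i$ from $(2i,-2i)$ to $(2i+1,-2i-1)$ for $i=1,\dots,n-1$. Each of $E_0,\dots,E_{n-1}$ contributes one NLS. Split first through $(1,-1/(2n))\in E_0$. The resulting call minimizes $z_1+2nz_2$, and so finds the right ends of $E_{n-1},\dots,E_1$ in turn. Each of its $n-1$ recursive calls solves one IP, and one more confirms what remains of $E_0$. ■

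We now prove the upper bounds. By (P2), calls can be named by their seeds.

**Lemma 1.** *If $r$ is a descendant of $q$, then $r\notin S(q)$.*

*Proof.* Suppose that $r\in S(q)$. Let $q,p^1,\dots,p^m=r$ be the chain of calls, and let $L$ be the segment of $q$ while this chain is active. By symmetry, assume $q\prec p^1$.

Since $p^1$ dominates a point of $L$, it is strictly below the line of $L$, and the part of this line inside $B:=B(q,p^1)$ belongs to $L$. The interval $S(q)$ contains $r$ but not $p^1$, so $q\prec r\prec p^1$. Boxes are nested, so those of $p^2,\dots,p^m$ lie in $B$.

Let $p^i$ be the last seed of the chain strictly below the line. Then $i<m$, because $r$ is on the line. The seed $p^{i+1}$ is on or above the line and dominates a point $u$ of the segment of $p^i$, so $u$ is strictly above the line. Both $p^i$ and $u$ lie in $B$. For $i>1$ this holds because their box does, and for $i=1$ because $u_2\ge p^2_2>p^1_2$. Hence the segment of $p^i$ crosses $L$, contrary to (P1). ■

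**Lemma 2.** *If the seed $r$ is found after the seed $q$, then $r\notin S(q)$.*

*Proof.* Otherwise, take a counterexample with $r$ as early as possible and then with $q$ as early as possible. By symmetry, assume $q\prec r$.

By Lemma 1, the call $q$ finished before $r$ was found. By (P2), it did not settle $r$. By Assumption 2, only clipping can have removed $r$ from its segment, so at some time it had a right corner $b\in[q,r)$.

By (P3), either $b$ is another seed, or it is the left end of an interval settled by another call or by a gap iteration. Such an interval misses $r$, so it lies in $[q,r)$. It cannot span a gap, because $[q,r]\subseteq S(q)$ is a line segment. In every case, therefore, some seed $p\in(q,r)$ was found before $r$.

Since $p\in S(q)$, the choice of $r$ shows that $p$ was found before $q$. Then $S(p)$ misses $q$, by the choice of $r$, and misses $r$, by the choice of $q$. Being an interval, $S(p)$ lies strictly between the points $q$ and $r$ of $S(q)$. This contradicts Assumption 1. ■

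**Theorem 1.** *Under Assumptions 1 and 2, for any split heights and any queue order, the recursive method completely processes $B(z^L,z^R)$ in at most $n+g$ iterations of the outer loop. It solves*

1. *at most $n+2g\le3n+2$ lexicographic IPs;*
2. *at most $2n-1$ scalarized IPs, if $n\ge1$;*
3. *at most $7n+4$ single-objective IPs in total.*

*For every $n\ge1$, each of the bounds $3n+2$, $2n-1$ and $7n+4$ is attained.*

*Proof.* At any point of the run, let $k$ be the number of calls so far, $t$ the number of these made by the outer loop, and $h$ the number of gap iterations. By Lemma 2, the calls have distinct NLSs, so $t\le k\le n$. A gap iteration removes its whole gap from the queued boxes, so $h\le g$.

The outer loop has made $t+h\le n+g$ iterations and solved $t+2h\le n+2g$ lexicographic IPs. Every scalarized IP either starts one of the $k-t$ recursive calls or is the last IP of its own call. There are therefore at most $2k-t$ of them, and $t\ge1$ unless $k=0$. By (2), the total number of IPs is at most
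$$2(t+2h)+(2k-t)=2k+t+4h\le 3n+4(n+1)=7n+4.$$
In particular, the run terminates. Examples 1 and 2 attain the bounds. ■

The basic variant of Perini et al. has the same outer loop. Its inner loop makes no recursive calls and reports the part of the seed's NLS that lies in the box. For that variant Lemma 1 is vacuous, while Lemma 2 and the count of iterations apply unchanged. The bounds $n+g$ and $n+2g$ of their Theorem 1 thus follow from the same argument.

## 4 Implementation Issues

Assumption 2 concerns the treatment of ties.

For trimming, it can always be met by cutting only at crossings, which is all that (P1) requires. On one side of a crossing, the nearby points of $L$ are dominated by the other segment, so no NLS on $L$ passes through the crossing. It suffices to keep the seed's side or, if the crossing is the seed itself, to discard the dominated side.

For line generation, a choice arises only when the seed is a vertex between two edges. If no other slice contains the seed, then by compactness both edges are nondominated near it, and either will do. If another slice does contain it, the rule of Perini et al., which takes the lower right edge, can miss the NLS.

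The bound $2n-1$ can then fail. Take one slice with vertices $(0,4),(1,2),(3,1)$ and another with vertices $(1,2),(3,0)$, so that $n=2$. Split at height $2$, and suppose the solver returns $(1,2)$ from the first slice. The lower right edge is dominated everywhere beyond the seed. One scalarized IP finds the second slice, a second confirms it, and a third tests the remaining point. A fourth is needed later for the NLS from $(0,4)$ to $(1,2)$. Some condition such as Assumption 2 is therefore required for the original bound as well.
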